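\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Secure list decoding over non-redundant channels:
a greedy proof of the deterministic capacity region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure list decoding, the receiver obtains a list containing the message
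but remains uncertain about the message itself, and the sender cannot predict
a second member of the list. Hayashi determined the achievable message, list
and equivocation rates for deterministic encoders over a memoryless channel
with a finite input alphabet and a general output space, when the channel is
non-redundant and not noiseless. We give a short, self-contained proof of
this theorem. The codewords are chosen one at a time. Each new word avoids
small Hamming balls around its predecessors, and its output is unlikely to
fall where the list is already full. One union bound shows that such a word
exists. The receiver's tests come from a nearest-point projection in $L^2$.
The proof needs no expurgation, large deviation estimate, output quantization
or concatenation of codes. It also gives Hayashi's inner bound for R\'enyi
equivocation and his outer bound for stochastic codes that bind a dishonest
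sender. Two short supplements recover his extensions to a dishonest sender
with continuous input, under his moment condition, and to bit-string
commitment.
\end{abstract}

\section{Introduction}\label{S1}
\IEEEPARstart{A}{list} decoder, in the sense of Elias \cite{Elias} and
Wozencraft \cite{Wo}, returns several candidates and succeeds if the true
message is among them. Which false candidates appear may depend on the
channel noise, and the sender does not see this noise. The same asymmetry
makes bit commitment possible over a noisy channel \cite{Cre}. Winter,
Nascimento and Imai \cite{WNI} showed that the best commitment rate of a
non-redundant discrete memoryless channel is $\max_P H(X|Y)_P$.

Hayashi \cite{H19,H} joined the two subjects in the notion of secure list
decoding. Alice sends a message to Bob, and the code must meet three demands.
\begin{description}
\item[(a)] Bob's list contains the message.
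\item[(b)] Bob's equivocation about the message is large.
\item[(c)] Alice cannot name two messages that are both likely to be listed.
\end{description}
The main theorem of \cite{H} describes the trade-off among the message rate,
the list rate and the equivocation rate for deterministic encoders. The
channel is memoryless, non-redundant and not noiseless. Its input alphabet is
finite and its output space is general. The direct part of the proof uses
nine lemmas, and its length has three sources.
\begin{description}
\item[(P1)] The codewords are drawn independently. The list error, the
distances and the R\'enyi divergences are then estimated separately, and the
code is repaired by expurgation.
\item[(P2)] Bob's tests are built from log-likelihood ratios, which may be
infinite. This leads to a case analysis of supports and to a quantization of
the output.
\item[(P3)] The construction reaches only part of the region. The rest
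requires a concatenation of codes and a limit in the R\'enyi order.
\end{description}

This paper proves the same theorem without these complications. To remove
(P1), we let Bob give priority to earlier messages when his list overflows.
A later codeword can then never harm an earlier one, so the code can be built
greedily. At each stage two sets must be avoided: the inputs close to an
earlier codeword, and the outputs whose list is full. The two rate
constraints of the theorem make both sets negligible. To remove (P2), we use
differences of densities in place of their logarithms. With a suitable
reference measure these are bounded on every output space. Finally, the
greedy argument handles time sharing and every R\'enyi order $\alpha\ge1$
directly, which removes (P3).

We then treat the two extensions in \cite{H}. If a dishonest Alice has a
continuous input alphabet satisfying the moment condition of \cite{H}, only
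the tests have to be changed. For bit-string commitment, it is enough to
divide the greedy code into random groups.

The rest of the paper is arranged as follows. Section \ref{S2} compares our
argument with earlier work. Sections \ref{S3} and \ref{S4} give the
definitions. Section \ref{S5} states the main theorem, and Sections \ref{S6}
and \ref{S7} state the two extensions. Sections \ref{S8} and \ref{S9} prove
the converse and direct parts of the main theorem. Section \ref{S10} proves
the extensions.

\section{Review of existing proofs}\label{S2}
Table \ref{T1} shows what replaces each part of the direct proof in \cite{H}.
No result of \cite{H} is assumed here, but we keep several of its ideas.
These are the decoding sets that combine a likelihood threshold with an
additive test, the analysis of that test by the Chebyshev and Markov
inequalities, and the conditioning on past outputs in the converse.

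\begin{table}[ht]
\caption{The two proofs of the direct part}\label{T1}
\centering
\begin{tabular}{lll}
\hline
Task & In \cite{H} & Here\\
\hline
Test functions & Lemmas 4 and 8 (information projection, case analysis)
 & Inequality \eqref{sep}\\
Binding from distance & Lemma 10 & Same argument\\
Minimum distance & Lemmas 9 and 12 (Chernoff bound, Legendre transform)
 & Inequality \eqref{ball}\\
List error & Lemmas 11, 14 and 15 & Inequality \eqref{full}\\
Equivocation & Lemma 13 and the limit $\alpha\to1$
 & Definition \eqref{G}\\
Removal of bad codewords & Expurgation & Not needed\\
Time sharing & Concatenation of codes & Built into the input distribution\\
\hline
\end{tabular}
\end{table}

We know of no other proof of this capacity region. The closest results
concern commitment and do not constrain the list size. The paper \cite{WNI}
uses random coding, typical sequences and expurgation for finite outputs.
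From it we take the deduction of binding from Hamming distance and, in the
converse, the recovery of the message from the channel input. Hayashi and
Warsi \cite{HW} carry the encoder of \cite{H} over to classical-quantum
channels. Colomer, Deppe, Boche and Winter \cite{CDBW} obtain commitment over
Gaussian channels from deterministic identification codes.

Our selection rule combines Feinstein's maximal code argument \cite{Fein},
adapted to lists, with Gilbert's greedy packing \cite{Gil}. Recursive
selection under a distance constraint has been used for error exponents in
\cite{SSG}, and packings of rate close to the input entropy appear in
deterministic identification \cite{SPBD}. Checking a commitment with
functionals that expose extreme points appears in \cite{BDLT}. The random
grouping in Section \ref{S10} is a standard channel resolvability argument
\cite{HV,H06}. These tools are not new. Our contribution is to show that one
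greedy selection meets (a), (b) and (c) throughout the region.

\section{Information quantities with a general output space}\label{S3}
Logarithms have base $2$. A channel $W$ is a family $\{W_x\}_{x\in\cX}$ of
distributions on a measurable space $\cY$, where $2\le|\cX|<\infty$. We use
the finite reference measure $\mu:=\sum_xW_x$ and fix densities
\begin{align}
w_x:=dW_x/d\mu\quad\text{with}\quad 0\le w_x\le1. \label{bdd}
\end{align}
Expectation under $W_x$ is written $\E_x$. For a distribution $P$ on $\cX$,
put $w_P:=\sum_xP(x)w_x$. For a word $x^n=(x_1,\dots,x_n)$, the symbols
$W_{x^n}$, $w_{x^n}$ and $\E_{x^n}$ refer to the product distribution. The
Hamming distance is $d_H$.

Let $D_1$ be the Kullback--Leibler divergence, and for $\alpha>1$ let
$D_\alpha(V\|S):=\frac1{\alpha-1}\log\E_V[(dV/dS)^{\alpha-1}]$. These
divergences are nonnegative, additive on products, and infinite unless
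$V\ll S$. For $\alpha\ge1$, define
\begin{align}
I_\alpha(X;Y)_P:=\min_S D_\alpha(W\times P\|S\times P), \label{Ialpha}
\end{align}
where $W\times P$ is the joint distribution of input and output, and $S$
ranges over distributions on $\cY$. The minimum is finite and is attained by
the density proportional to $(\sum_xP(x)w_x^\alpha)^{1/\alpha}$ \cite{Sib}.
For $\alpha=1$ it is the mutual information $I(X;Y)_P$. We have
\begin{align}
\sum_xP(x)D_\alpha(W_x\|S)\le D_\alpha(W\times P\|S\times P)
\le\max_xD_\alpha(W_x\|S). \label{means}
\end{align}
Indeed, the first two terms are equal for $\alpha=1$. For $\alpha>1$ the
middle term is $\frac1{\alpha-1}\log\sum_xP(x)2^{(\alpha-1)D_\alpha(W_x\|S)}$,
and Jensen's inequality applies.

For a distribution $P$ on $\cU\times\cX$ with $\cU$ finite, write $P_u$ for
the conditional distribution of $X$ given $U=u$. The quantities $H(X|U)_P$,
$I(X;Y|U)_P$ and $I_\alpha(X;Y|U)_P$ are the $P_U$-averages of $H(X)_{P_u}$,
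$I(X;Y)_{P_u}$ and $I_\alpha(X;Y)_{P_u}$.\footnote{An exponential average of
$I_\alpha(X;Y)_{P_u}$ also occurs in \cite{H}. It is at least the ordinary
average, so our direct theorem covers that reading too.}

We call the channel \emph{noiseless} if $H(X|Y)_P=0$ for the uniform input
distribution $P$. We keep the label used in \cite{H} for non-redundancy.
\begin{description}
\item[(W2)] No $W_x$ is a convex combination of
$\{W_z\}_{z\in\cX\setminus\{x\}}$.
\end{description}

\section{Problem setting}\label{S4}
\subsection{Codes and achievable rates}
A code of length $n$ has a message set $\cM=\{1,\dots,\sM\}$ and a list size
$1\le\sL<\sM$. A deterministic encoder $\phi$ assigns a word
$\phi(m)\in\cX^n$ to each message, and a stochastic encoder assigns a
distribution on $\cX^n$. The decoder measurably assigns to each $y^n$ a list
$\Psi(y^n)\subset\cM$ with at most $\sL$ members. The probability that $m$ is
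listed on input $z^n$ is
\[
a(m|z^n):=W_{z^n}(\{y^n: m\in\Psi(y^n)\}).
\]
For a stochastic encoder, $a(m'|\phi(m))$ denotes the average over the input.
Let $M$ be uniform on $\cM$, and let $Y^n$ be the resulting output. A code is
judged by the following quantities.
\begin{description}
\item[(A)] Verification error:
$\epsilon_A:=\max_m\,[1-a(m|\phi(m))]$.
\item[(B)] Equivocation of order $\alpha\ge1$:
$E_\alpha:=\log\sM-I_\alpha(M;Y^n)$.
\item[(C)] Binding error for honest Alice:
$\delta_C:=\max_{m\ne m'}a(m'|\phi(m))$.
\item[(D)] Binding error for dishonest Alice:
$\delta_D:=\max_{z^n\in\cX^n}\max_{m\ne m'}\min\{a(m|z^n),a(m'|z^n)\}$.
\end{description}
Thus $E_1=H(M|Y^n)$, and for $\alpha>1$, $E_\alpha$ is the conditional
R\'enyi entropy used in \cite{H}.

A sequence of codes is \emph{weakly secure} if $\epsilon_A,\delta_C\to0$, and
\emph{strongly secure} if $\epsilon_A,\delta_D\to0$. It achieves a triple
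$(R_1,R_2,R_3)$ of nonnegative numbers at order $\alpha$ if\footnote{The
paper \cite{H} writes $\lim$ in the third condition. We read it as a lower
limit, which is what the proof in \cite{H} bounds.}
\[
\tfrac1n\log\sM\to R_1,\qquad \tfrac1n\log\sL\to R_2,\qquad
\liminf_{n\to\infty}\tfrac1nE_\alpha\ge R_3 .
\]
The sets of achievable triples are $\cR^\alpha_{(w,d)}$, $\cR^\alpha_{(s,d)}$
and $\cR^\alpha_{(s,s)}$. The first index indicates weak or strong security,
and the second indicates deterministic or stochastic encoders. We omit
$\alpha$ when $\alpha=1$. For a deterministic encoder, taking $z^n=\phi(m)$
in (D) gives $\min\{1-\epsilon_A,\delta_C\}\le\delta_D$. Hence
\begin{align}
\cR^\alpha_{(s,d)}\subset\cR^\alpha_{(w,d)}. \label{sw}
\end{align}

\subsection{Regions}
All three regions of \cite{H} involve the constraints
\begin{align}
0<R_1-R_2<I(X;Y|U)_P,\qquad R_1<H(X|U)_P. \label{rates}
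\end{align}
Each consists of the triples of positive numbers that, for some finite $\cU$
and some $P$, satisfy \eqref{rates} and one more inequality:
\begin{align*}
\cC:&\quad R_3\le R_1-I(X;Y|U)_P,\\
\cC^s:&\quad R_3\le H(X|U)_P-I(X;Y|U)_P,\\
\cC_\alpha:&\quad R_3<R_1-I_\alpha(X;Y|U)_P.
\end{align*}
A bar over a region denotes its closure.

\section{Results with discrete input}\label{S5}
\subsection{Statements of results}
The next three statements contain Theorem 2, Theorem 3 and Corollary 1 of
\cite{H}, respectively.

\begin{thm}[Converse theorem]\label{TC}
If the channel is not noiseless, then
$\cR_{(s,d)}\subset\cR_{(w,d)}\subset\overline{\cC}$ and
$\cR_{(s,s)}\subset\overline{\cC^s}$.
\hfill$\square$
\end{thm}

The exclusion of noiseless channels is tacit in \cite{H}, and it is
necessary. For such a channel $\cC$ and $\cC^s$ are empty, although
$(\log|\cX|,0,0)$ is achievable. Our bounds \eqref{c1}--\eqref{c3} hold in
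that case too, and they give $R_3=0$.

\begin{thm}[Direct theorem]\label{TD}
Assume (W2), and let $\alpha\ge1$. A nonnegative triple belongs to
$\cR^\alpha_{(s,d)}$ if, for some $P$, it satisfies \eqref{rates} and
\begin{align}
R_3\le R_1-I_\alpha(X;Y|U)_P. \label{R3}
\end{align}
\hfill$\square$
\end{thm}

Together with \eqref{sw}, these theorems give the capacity region at once.

\begin{corollary}\label{Cor}
Assume (W2), and let $G\in\{(s,d),(w,d)\}$. Then
$\cC_\alpha\subset\cR_G^\alpha$ for $\alpha>1$. If the channel is not
noiseless, then $\overline{\cR_G}=\overline{\cC}$.
\hfill$\square$
\end{corollary}

\subsection{Outline of proof of direct theorem}
Condition (W2) enters only through the following lemma. It gives each word a
test such that no input is likely to pass the tests of two distant words.

\begin{lem}\label{LT}
Assume (W2). There are positive integers $d_n=O(n^{2/3})$, numbers
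$\delta_n\to0$, and measurable sets $\cT_{x^n}\subset\cY^n$ such that, for
all $x^n,\bar x^n,z^n\in\cX^n$,
\begin{align}
W_{x^n}(\cT_{x^n})&\ge1-\delta_n, \label{t1}\\
\min\{W_{z^n}(\cT_{x^n}),W_{z^n}(\cT_{\bar x^n})\}&\le\delta_n
\quad\text{if } d_H(x^n,\bar x^n)\ge d_n. \label{t2}
\end{align}
\hfill$\square$
\end{lem}

A Hamming ball of radius $d_n$ has only $2^{o(n)}$ points. So, when
$R_1<H(X|U)_P$, the balls around the codewords chosen so far cover a
negligible part of the typical inputs. When $R_1-R_2<I(X;Y|U)_P$, the outputs
whose list is full also have negligible probability. Therefore another
codeword can always be added. The equivocation bound holds because every
codeword is typical.

\section{Results with continuous input}\label{S6}
Now let $\cX$ be a finite subset of a metric space $(\tilde\cX,\rho)$, with
$W_z$ defined for all $z\in\tilde\cX$. The encoder still uses $\cX$, and the
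regions and the word ``noiseless'' still refer to $\cX$. A dishonest Alice
may use all of $\tilde\cX$. Accordingly, $\delta_{D'}$ is defined like
$\delta_D$, with a supremum over $z^n\in\tilde\cX^n$. A sequence of codes is
\emph{ultimately secure} if $\epsilon_A,\delta_{D'}\to0$, and we indicate
this by the first index $u$. The assumption on the channel is as follows.
\begin{description}
\item[(W3)] There are $t>0$, $v<\infty$ and measurable functions
$\xi_z:\cY\to[-\infty,\infty)$, $z\in\tilde\cX$, with $\E_z[\xi_z]=0$ and
$\E_z[\xi_z^2]\le v$, such that for every $r>0$
\[
\lambda(r):=\sup\big\{\E_z[2^{t(\xi_x-\xi_z)}]:
x\in\cX,\ z\in\tilde\cX,\ \rho(x,z)\ge r\big\}<1 .
\]
\end{description}
The paper \cite{H} assumes this for all $t\in(0,1/2)$, together with (W2).
So the next statement contains its Theorem 4 and Corollary 2.

\begin{thm}\label{TU}
Assume (W3), and let $\alpha\ge1$. Every nonnegative triple satisfying
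\eqref{rates} and \eqref{R3} for some $P$ belongs to $\cR^\alpha_{(u,d)}$.
If the channel is not noiseless, then
$\overline{\cR_{(u,d)}}=\overline{\cC}$ and
$\cR_{(u,s)}\subset\overline{\cC^s}$.
\hfill$\square$
\end{thm}

\section{Application to bit-string commitment}\label{S7}
Add to a code a map $f:\cM\to\{1,\dots,\sK\}$ whose fibers all have the same
size. To commit to $k$, Alice encodes a uniformly chosen $M\in f^{-1}(k)$.
To open, she announces $M$, and Bob accepts the value $K=f(M)$ if $M$ is in
his list. Concealment is measured by
\[
\delta_E:=\max_{k,k'}\tfrac12\|P_{Y^n|K=k}-P_{Y^n|K=k'}\|_1 .
\]
Define $\cR^B_G$ like $\cR_G$, replacing the equivocation requirement by
$\frac1n\log\sK\to R_3$ and $\delta_E\to0$. The following contains Theorem 6
of \cite{H}.

\begin{thm}\label{TB}
Suppose that the channel is not noiseless. Then
$\cR^B_G\subset\overline{\cC^s}$ for $G\in\{(s,s),(u,s)\}$. Moreover,
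$\overline{\cR^B_G}=\overline{\cC}$ for $G\in\{(s,d),(w,d)\}$ under (W2), and
for $G=(u,d)$ under (W3).
\hfill$\square$
\end{thm}

\section{Proof of converse theorem}\label{S8}
Let $\Gamma\subset\mathbb{R}^2$ be the set of all pairs
$(H(X|U)_P,I(X;Y|U)_P)$ with $\cU$ finite.

\begin{lem}\label{LS}
The set $\Gamma$ is convex and compact. For every random input $X^n$ with
output $Y^n$, some $(h_n,i_n)\in\Gamma$ satisfies $H(X^n)\le nh_n$ and
$I(X^n;Y^n)=ni_n$.
\hfill$\square$
\end{lem}

\begin{IEEEproof}
The set $\Gamma$ is the convex hull of the image of the probability simplex
under $P\mapsto(H(X)_P,I(X;Y)_P)$. This map is continuous by \eqref{bdd} and
dominated convergence, because
$I(X;Y)_P=\int(\sum_xP(x)w_x\log w_x-w_P\log w_P)\,d\mu$. Hence $\Gamma$ is
convex and compact, and it contains the mean of every $\Gamma$-valued random
vector. Applying the map to the conditional distribution of $X_j$ given
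$Y^{j-1}$ and averaging, we get
\[
(h_n,i_n):=\frac1n\sum_{j=1}^n
\big(H(X_j|Y^{j-1}),\,I(X_j;Y_j|Y^{j-1})\big)\in\Gamma .
\]
Since the channel is memoryless,
$H(X_j|X^{j-1})=H(X_j|X^{j-1},Y^{j-1})\le H(X_j|Y^{j-1})$ and
$I(X^n;Y_j|Y^{j-1})=I(X_j;Y_j|Y^{j-1})$. The chain rule completes the proof.
\end{IEEEproof}

To prove Theorem \ref{TC}, take a sequence of codes that achieves
$R=(R_1,R_2,R_3)$ at order $1$ and is either weakly secure and deterministic,
or strongly secure. Let $X^n$ be the input for the uniform message $M$. By
Lemma \ref{LS}, we may pass to a subsequence along which
$(h_n,i_n)\to(h,i)\in\Gamma$.

\noindent{\bf Step 1:} The input determines the message.

In the weakly secure deterministic case, $\phi$ is injective as soon as
$\epsilon_A+\delta_C<1$, so $H(M|X^n)=0$. In the strongly secure case, let
$g(z^n)$ maximize $a(\cdot|z^n)$. Every $m\ne g(z^n)$ has
$a(m|z^n)\le\delta_D$, whence
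\[
1-\epsilon_A\le\E[a(M|X^n)]\le\Pr[M=g(X^n)]+\delta_D .
\]
By Fano's inequality, $H(M|X^n)=o(n)$ in both cases.

\noindent{\bf Step 2:} Evaluation of the rates.

Step 1 gives $\log\sM\le H(X^n)+H(M|X^n)\le nh_n+o(n)$. Conditioning on
whether $M\in\Psi(Y^n)$ gives $H(M|Y^n)\le1+\log\sL+\epsilon_A\log\sM$. Hence
$\log(\sM/\sL)\le I(M;Y^n)+o(n)\le ni_n+o(n)$. Therefore
\begin{align}
0\le R_1-R_2\le i,\qquad R_1\le h. \label{c1}
\end{align}
Next, $E_1\le H(X^n|Y^n)+H(M|X^n)\le n(h_n-i_n)+o(n)$, so
\begin{align}
R_3\le h-i. \label{c2}
\end{align}
For a deterministic encoder, $E_1=\log\sM-I(X^n;Y^n)$, so also
\begin{align}
R_3\le R_1-i. \label{c3}
\end{align}

\noindent{\bf Step 3:} Passage to the closure.

The $W_x$ are not all equal, since otherwise
$\delta_C,\delta_D\ge1-\epsilon_A$. As the channel is not noiseless, the
uniform input gives a pair $(h^0,i^0)\in\Gamma$ with $0<i^0<h^0$. For
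$b\in(i^0,h^0)$, this pair shows that $R^0:=(b,\,b-i^0/2,\,b-i^0)$ lies in
both $\cC$ and $\cC^s$. The inequalities defining these regions are linear in
$(R,h,i)$, and $\Gamma$ is convex. So, for $0<\theta<1$, the triple
$(1-\theta)R+\theta R^0$ lies in $\cC^s$ by \eqref{c1} and \eqref{c2}. In the
deterministic case it lies in $\cC$ by \eqref{c1} and \eqref{c3}. Letting
$\theta\to0$ and recalling \eqref{sw} proves the theorem.
\hfill$\blacksquare$

\section{Proof of direct theorem}\label{S9}
\subsection{Proof of Lemma \ref{LT}}
In $L^2(\mu)$, let $v_x$ be the point nearest to $w_x$ in the convex hull of
the finite set $\{w_z\}_{z\ne x}$, and put $f_x:=w_x-v_x$. Then $|f_x|\le1$
by \eqref{bdd}, and $\zeta:=\min_x\|f_x\|_2^2>0$ by (W2). The nearest point
satisfies $\langle f_x,w_z-v_x\rangle\le0$ for $z\ne x$. Hence
$\xi_x:=f_x-\E_x[f_x]$ has $\E_x[\xi_x]=0$ and
\begin{align}
\E_z[\xi_x]=\langle f_x,w_z-v_x\rangle-\|f_x\|_2^2\le-\zeta
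\qquad(z\ne x). \label{sep}
\end{align}
Define
\begin{align}
s:=n^{2/3},\qquad \xi_{x^n}(y^n):=\sum_{j=1}^n\xi_{x_j}(y_j),\qquad
\cT_{x^n}:=\{y^n:\xi_{x^n}(y^n)\ge-s\}, \label{test}
\end{align}
and take $d_n:=\lceil4s/\zeta\rceil$ and $\delta_n:=n/s^2$.

Under $W_{z^n}$, the sum $\xi_{x^n}$ has variance at most $n$ and mean at
most $-\zeta d_H(x^n,z^n)$. The mean is $0$ when $z^n=x^n$, so Chebyshev's
inequality gives \eqref{t1}. If $d_H(x^n,\bar x^n)\ge d_n$, one of these two
words is at distance at least $2s/\zeta$ from $z^n$. Its sum has mean at most
$-2s$, and Chebyshev's inequality gives \eqref{t2}.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{TD}}\label{S9B}
Abbreviate $H(X|U)_P$, $I(X;Y|U)_P$ and $I_\alpha(X;Y|U)_P$ to $H$, $I$ and
$I_\alpha$. Let $\sM$ and $\sL$ be any positive integers, depending on $n$,
with $\frac1n\log\sM\to R_1$ and $\frac1n\log\sL\to R_2$.

\noindent{\bf Step 1:} Typical inputs and outputs.

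Fix a sequence $u_1,u_2,\dots$ in the support of $P_U$ whose relative
frequencies converge to $P_U$. Let $X^n$ have the distribution
$\pi:=\prod_jP_{u_j}$. Its output $Y^n$ has a distribution $Q$ with density
$q(y^n)=\prod_jw_{P_{u_j}}(y_j)$. Let $S_u$ attain the minimum \eqref{Ialpha}
for $P_u$, and put $S:=\prod_jS_{u_j}$. Each of
\[
-\frac1n\log\pi(X^n),\qquad
\frac1n\log\frac{w_{X^n}(Y^n)}{q(Y^n)},\qquad
\frac1nD_\alpha(W_{X^n}\|S)
\]
is an average of independent integrable terms, and the distribution of the
$j$th term depends only on $u_j$. By the weak law of large numbers, applied
to each value of $u$, all three converge in probability. The first two limits
are $H$ and $I$, and the third is at most $I_\alpha$ by \eqref{means}. Define
\begin{align}
\cG&:=\big\{x^n:\pi(x^n)\le2^{-n(H-\gamma)},\
D_\alpha(W_{x^n}\|S)\le n(I_\alpha+\gamma)\big\}, \label{G}\\
\cD_{x^n}&:=\big\{y^n\in\cT_{x^n}:
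2^{n(I-\gamma)}q(y^n)\le w_{x^n}(y^n)\le2^{n(I+\gamma)}q(y^n)\big\}.
\label{D}
\end{align}
(The upper bound in \eqref{D} is needed only for Theorem \ref{TB}.) If
$\gamma=\gamma_n>0$ tends to zero slowly enough, the three limits and
\eqref{t1} give
\[
\beta_n:=\Pr[X^n\notin\cG\text{ or }Y^n\notin\cD_{X^n}]\to0 .
\]
Since $(n|\cX|)^{d_n}=2^{o(n)}$, the constraints \eqref{rates} imply
\begin{align}
\epsilon_n:=\beta_n+\sM\,(n|\cX|)^{d_n}2^{-n(H-\gamma)}
+\frac{\sM}{\sL}\,2^{-n(I-\gamma)}\to0. \label{eps}
\end{align}
Take $n$ so large that $\epsilon_n<1$ and $\sL<\sM$.

\noindent{\bf Step 2:} Greedy choice of the codewords.

Let $1\le m\le\sM$, and suppose that $\phi(1),\dots,\phi(m-1)$ have been
chosen. The sets to be avoided are
\begin{align*}
\cB_m&:=\{x^n:d_H(x^n,\phi(k))<d_n\text{ for some }k<m\},\\
\cF_m&:=\{y^n:y^n\in\cD_{\phi(k)}\text{ for at least $\sL$ indices }k<m\}.
\end{align*}
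Every word of $\cB_m$ is obtained from a codeword by overwriting a coordinate
$d_n$ times, with $n|\cX|$ choices each time. So \eqref{G} gives
\begin{align}
\pi(\cG\cap\cB_m)\le\sM\,(n|\cX|)^{d_n}2^{-n(H-\gamma)}. \label{ball}
\end{align}
Integrating the lower bound in \eqref{D} gives
$Q(\cD_{x^n})\le2^{-n(I-\gamma)}$. So, by Markov's inequality,
\begin{align}
Q(\cF_m)\le\frac1{\sL}\sum_{k<m}Q(\cD_{\phi(k)})
\le\frac{\sM}{\sL}\,2^{-n(I-\gamma)}. \label{full}
\end{align}
By \eqref{eps}--\eqref{full} and the union bound,
\[
\sum_{x^n\in\cG\setminus\cB_m}\pi(x^n)\,W_{x^n}(\cD_{x^n}\setminus\cF_m)
=\Pr[X^n\in\cG\setminus\cB_m,\ Y^n\in\cD_{X^n}\setminus\cF_m]
\ge1-\epsilon_n .
\]
We can therefore choose
\begin{align}
\phi(m)\in\cG\setminus\cB_m\quad\text{with}\quad
W_{\phi(m)}(\cD_{\phi(m)}\setminus\cF_m)\ge1-\epsilon_n. \label{pick}
\end{align}

\noindent{\bf Step 3:} The decoder and the three requirements.

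Let $\Psi(y^n)$ consist of the $\sL$ smallest indices $m$ with
$y^n\in\cD_{\phi(m)}$, or of all such indices if there are fewer. Then
$m\in\Psi(y^n)$ exactly when $y^n\in\cD_{\phi(m)}\setminus\cF_m$. Hence
$\epsilon_A\le\epsilon_n$ by \eqref{pick}.

Next, $a(m|z^n)\le W_{z^n}(\cT_{\phi(m)})$ for every $z^n$, and any two
codewords are at distance at least $d_n$. Hence $\delta_D\le\delta_n$ by
\eqref{t2}.

Finally, all codewords lie in $\cG$. Applying \eqref{means} to the channel
$m\mapsto W_{\phi(m)}$ gives
\[
E_\alpha\ge\log\sM-\max_mD_\alpha(W_{\phi(m)}\|S)
\ge\log\sM-n(I_\alpha+\gamma).
\]
Thus $\liminf_n\frac1nE_\alpha\ge R_1-I_\alpha\ge R_3$.
\hfill$\blacksquare$

\section{Proofs of Theorems \ref{TU} and \ref{TB}}\label{S10}
\subsection{Proof of Theorem \ref{TU}}
The outer bounds follow from Theorem \ref{TC}, since
$\delta_D\le\delta_{D'}$. For the direct part, it suffices to prove the
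conclusion of Lemma \ref{LT} under (W3), with $z^n$ ranging over
$\tilde\cX^n$. Section \ref{S9B} then applies unchanged and gives
$\delta_{D'}\le\delta_n$.

Define the tests by \eqref{test}, using the functions in (W3). Let $r$ be
half the minimum distance between distinct points of $\cX$, and choose
$\zeta>0$ with $\lambda(r)\le2^{-t\zeta}$. Put $d_n:=\lceil6s/\zeta\rceil$
and $\delta_n:=vn/s^2+2^{-ts}$. Chebyshev's inequality gives \eqref{t1}.

Let $d_H(x^n,\bar x^n)\ge d_n$ and $z^n\in\tilde\cX^n$. Wherever
$x_j\ne\bar x_j$, the point $z_j$ is at distance at least $r$ from one of
them. After exchanging the two words if necessary, we have
$\rho(x_j,z_j)\ge r$ for at least $3s/\zeta$ indices $j$. For these indices,
$\E_{z_j}[2^{t(\xi_{x_j}-\xi_{z_j})}]\le2^{-t\zeta}$. For the others this
expectation is at most $1$, trivially if $z_j=x_j$ and by (W3) otherwise.
Therefore
\[
\E_{z^n}[2^{t(\xi_{x^n}-\xi_{z^n})}]\le2^{-3ts}.
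\]
On $\cT_{x^n}$, either $\xi_{z^n}>s$ or $\xi_{x^n}-\xi_{z^n}\ge-2s$. The
Chebyshev and Markov inequalities now give
$W_{z^n}(\cT_{x^n})\le vn/s^2+2^{2ts}2^{-3ts}=\delta_n$, which proves
\eqref{t2}.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{TB}}
\noindent{\bf Step 1:} Converse part.

The variable $K=f(M)$ is uniform. Let $\tau(y^n)$ be the total variation
distance between $P_{K|Y^n=y^n}$ and the uniform distribution. Couple these
two distributions so that they disagree with probability $\tau(y^n)$. Fano's
inequality then gives $\log\sK\le H(K|Y^n=y^n)+1+\tau(y^n)\log\sK$. Also,
\[
\E[\tau(Y^n)]=\frac1{\sK}\sum_k\tfrac12\|P_{Y^n|K=k}-P_{Y^n}\|_1\le\delta_E .
\]
Hence $E_1\ge H(K|Y^n)\ge(1-\delta_E)\log\sK-1$. This shows that
$\cR_G^B\subset\cR_G$, and the outer bounds follow from Theorem \ref{TC} and
$\delta_D\le\delta_{D'}$.

\noindent{\bf Step 2:} Direct part.

Since we take closures, it is enough to achieve the positive triples that
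satisfy \eqref{rates} and $R_3<R_1-I$, where $I=I(X;Y|U)_P$. Put
$\sK:=\lceil2^{nR_3}\rceil$ and $\sJ:=\lceil2^{n(R_1-R_3)}\rceil$. Construct
the code of Section \ref{S9B} with $\alpha=1$ and $\sM=2\sK\sJ$, using the
tests for (W2) or (W3) as appropriate.

Let $g_m$ equal $w_{\phi(m)}$ on $\cD_{\phi(m)}$ and vanish elsewhere. By
\eqref{D} and \eqref{pick}, we have $g_m\le2^{n(I+\gamma)}q$ and
$\|w_{\phi(m)}-g_m\|_1\le\epsilon_n$. For $A\subset\cM$, let $w_A$ and $g_A$
be the averages of $w_{\phi(m)}$ and $g_m$ over $m\in A$. Let $A$ be a
uniformly random subset of size $\sJ$. The variance of a sample mean without
replacement is at most the variance with replacement. So, at each $y^n$,
\[
\E_A[(g_A-g_{\cM})^2]\le\frac1{\sJ\sM}\sum_mg_m^2
\le\frac{2^{n(I+\gamma)}}{\sJ}\,q\,g_{\cM}.
\]
Take square roots and integrate. Since $\int\sqrt{q\,g_{\cM}}\,d\mu^n\le1$ by
the Cauchy--Schwarz inequality,
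\[
\E_A\|w_A-g_{\cM}\|_1\le
\eta_n:=\epsilon_n+\sqrt{2^{n(I+\gamma)}/\sJ}\ \to0 .
\]

Partition $\cM$ uniformly at random into $2\sK$ groups of size $\sJ$. For
some partition, the average of $\|w_A-g_{\cM}\|_1$ over the groups is at most
$\eta_n$. At least $\sK$ of its groups then satisfy
$\|w_A-g_{\cM}\|_1\le2\eta_n$. Use $\sK$ such groups as the fibers of $f$,
and delete all other messages from $\cM$ and from the lists. The rates are
unchanged, and the verification and binding errors do not increase. The
triangle inequality gives $\delta_E\le2\eta_n\to0$. Weak security follows
from strong security as in \eqref{sw}.
\hfill$\blacksquare$

\section{Conclusion}
For a memoryless channel with finite input that is non-redundant and not
noiseless, the deterministic capacity region of secure list decoding follows
from one projection, one greedy selection and a Fano-type converse. In the
direct part, the constraint $R_1<H(X|U)_P$ leaves room among the inputs, and
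the constraint $R_1-R_2<I(X;Y|U)_P$ leaves room in the lists.

We have not optimized the speed of convergence, on which the theorems make no
claim. Our sublinear minimum distance gives $\delta_D\le n^{-1/3}$ under
(W2), whereas the proof in \cite{H} gives $O(1/n)$. As in \cite{H}, the codes
are not claimed to be efficient, and the exact region for stochastic encoders
is left undetermined.

\begin{thebibliography}{99}
\bibitem{Elias}
P. Elias, ``List decoding for noisy channels,''
\emph{IRE WESCON Convention Record}, part 2, pp.~94--104, 1957.

\bibitem{Wo}
J. M. Wozencraft, ``List decoding,''
\emph{Quarterly Progress Report}, Research Laboratory of Electronics, MIT,
vol.~48, pp.~90--95, 1958.

\bibitem{Cre}
C. Cr\'epeau, ``Efficient cryptographic protocols based on noisy channels,''
in \emph{Proc. EUROCRYPT}, 1997, pp.~306--317.

\bibitem{WNI}
A. Winter, A. C. A. Nascimento, and H. Imai, ``Commitment capacity of
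discrete memoryless channels,'' in \emph{Cryptography and Coding}, 2003;
arXiv:cs/0304014.

\bibitem{H19}
M. Hayashi, ``Secure list decoding,'' in \emph{Proc. IEEE ISIT}, 2019;
arXiv:1901.02590.

\bibitem{H}
M. Hayashi, ``Secure list decoding and its application to bit-string
commitment,'' arXiv:2103.11548, 2021.

\bibitem{HW}
M. Hayashi and N. A. Warsi, ``Commitment capacity of classical-quantum
channels,'' arXiv:2201.06333, 2022.

\bibitem{CDBW}
P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Commitment over Gaussian
channels with deterministic identification codes,'' arXiv:2610.12413, 2026.

\bibitem{Fein}
A. Feinstein, ``A new basic theorem of information theory,''
\emph{IRE Trans. Inf. Theory}, vol.~4, no.~4, pp.~2--22, 1954.

\bibitem{Gil}
E. N. Gilbert, ``A comparison of signalling alphabets,''
\emph{Bell Syst. Tech. J.}, vol.~31, pp.~504--522, 1952.

\bibitem{SSG}
A. Somekh-Baruch, J. Scarlett, and A. Guill\'en i F\`abregas, ``Generalized
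random Gilbert-Varshamov codes,'' arXiv:1805.02515, 2018.

\bibitem{SPBD}
M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, ``Deterministic
identification over channels with power constraints,'' arXiv:2010.04239,
2020.

\bibitem{BDLT}
H. Barnum, O. C. O. Dahlsten, M. Leifer, and B. Toner, ``Nonclassicality
without entanglement enables bit commitment,'' arXiv:0803.1264, 2008.

\bibitem{HV}
T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,''
\emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~752--772, 1993.

\bibitem{H06}
M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel
resolvability and identification capacity and their application to the
wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4,
pp.~1562--1575, 2006.

\bibitem{Sib}
R. Sibson, ``Information radius,''
\emph{Z. Wahrscheinlichkeitstheorie verw. Geb.}, vol.~14, pp.~149--160, 1969.
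\end{thebibliography}
\end{document}
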